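Claude

*Autonomous unpublished manuscript*

*Mechanics*

# Optimal Detuning of Vibrational Systems by a Monotone Iteration

**1.** Consider an elastic shafting with $m$ degrees of freedom, stiffness vector $\mathbf r=(u_1,\dots,u_m)$ and inertia matrix $A$, written in terms of the relative twists. Its squared natural frequencies are to be kept out of an interval $(0,\beta)$. Put

$$C=\beta A=(c_{jk}),\qquad M[\mathbf r]=(\delta_{jk}u_k-c_{jk})_{j,k=1}^m .$$

The matrix $C$ is symmetric and all $c_{jk}>0$; nothing else about it will be used. By Rayleigh's principle, the admissible stiffness vectors are those for which $M[\mathbf r]$ is positive semidefinite. They form the **antiresonance region** $K$, whose boundary we call $S$.

Inequalities between vectors are understood coordinatewise. Given initial stiffnesses $\mathbf r^*>0$ with $\mathbf r^*\notin K$, **optimal detuning** is the minimization of $F(\mathbf r)=\|\mathbf r-\mathbf r^*\|^2$ over $K\cap\Pi$, where

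$$\Pi=\{\mathbf r:\ \mathbf r^*\le\mathbf r\le\mathbf r^{**}\},\qquad u_j^*\le u_j^{**}\le\infty .$$

A fixed stiffness has $u_j^{**}=u_j^*$, and an unrestricted one has $u_j^{**}=\infty$. In the latter case the lower bound is harmless, since raising a coordinate $u_j<u_j^*$ to $u_j^*$ preserves membership in $K$ and decreases $F$.

The main result of Glazman and Mitin [1] is that this problem, with or without bounds, can be solved by rational operations, at an exponential rate, and with a test for stopping at a prescribed accuracy. They parametrize $S$ and descend along it, relying on separate work on gradient relaxation [2–4] for the step lengths, the convergence and the rate. Fixed stiffnesses require an elimination. Upper bounds require a second algorithm, whose properties are stated there without proof.

This note proves the result in all these cases at once, by replacing the descent along $S$ with a different process that has a constant step. Below, an *operation* is an exact addition, subtraction, multiplication, division or comparison.

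**Theorem 1.** *Let $C$ be symmetric with positive entries, $\mathbf r^*>0$ and $\mathbf r^*\notin K$. Finitely many operations decide whether $K\cap\Pi$ is empty. If it is not, $F$ has a unique minimum point $\mathbf r_\infty$ on it. After a finite preparation one can then compute, in $O(m^2)$ operations per step, points $\mathbf r_s\in K\cap\Pi$ and numbers $\Delta_s$ such that*

$$\|\mathbf r_s-\mathbf r_\infty\|^2\le F(\mathbf r_s)-F(\mathbf r_\infty)\le\Delta_s\le Lq^s\qquad(s=0,1,2,\dots),\tag{1}$$

*where $L>0$ and $q\in(0,1)$ depend on the data. With $O(m^4)$ operations per step, the points can be taken on $S\cap\Pi$.*

In particular, stopping when $\Delta_s<\delta^2$ guarantees $\|\mathbf r_s-\mathbf r_\infty\|<\delta$. The proof uses only elementary linear algebra and the convergence of bounded monotone sequences. Theorems 1–4 of [1] are recovered along the way.

**2.** The matrix $M[\mathbf r]$ is affine in $\mathbf r$, and its quadratic form is nondecreasing in each $u_j$. Hence $K$ is closed and convex, contains all sufficiently large vectors, and is preserved when coordinates are increased. On $K$ we have $u_j\ge c_{jj}>0$. This is Theorem 1 of [1].

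A point $\mathbf r\in K$ lies on $S$ exactly when $M[\mathbf r]$ is singular. Indeed, positive definiteness survives small perturbations, whereas a zero eigenvalue becomes negative when all $u_j$ are lowered by $\varepsilon>0$.

We need two classical observations. The first is Schur's test, and the second is the usual passage from a minimizer $\mathbf y$ to the vector $|\mathbf y|$ of the moduli of its coordinates.

**Lemma.** a) *If $\mathbf x>0$ and $M[\mathbf r]\mathbf x\ge0$, then $\mathbf r\in K$.*

b) *If $\mathbf r\in K$, $\mathbf y\ne0$ and $M[\mathbf r]\mathbf y=\mathbf h\ge0$, then $M[\mathbf r]\,|\mathbf y|=\mathbf h$ and $|\mathbf y|>0$.*

For a), multiply the inequality $2y_jy_k\le y_j^2x_k/x_j+y_k^2x_j/x_k$ by $c_{jk}/2$ and sum. This gives, for every $\mathbf y$,

$$(C\mathbf y,\mathbf y)\le\sum_j\frac{(C\mathbf x)_j}{x_j}\,y_j^2\le\sum_ju_jy_j^2 .$$

For b), the solutions of $M[\mathbf r]\mathbf v=\mathbf h$ are exactly the minimum points of the convex function $(M[\mathbf r]\mathbf v,\mathbf v)-2(\mathbf h,\mathbf v)$. Its value at $|\mathbf y|$ does not exceed its value at $\mathbf y$, so $|\mathbf y|$ is also a solution. Then $u_j|y_j|=h_j+(C|\mathbf y|)_j>0$ for all $j$.

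**3.** The lemma already yields the description of the boundary given in Theorems 2 and 3 of [1].

**Theorem 2.** *The surface $S$ consists of the points with coordinates $u_j=(C\mathbf x)_j/x_j$, where $\mathbf x>0$. It is strictly convex.*

If $M[\mathbf r]\mathbf x=0$ with $\mathbf x>0$, then $\mathbf r\in S$ by a). Conversely, if $\mathbf r\in S$, then b) with $\mathbf h=0$ supplies a null vector $\mathbf x>0$. If this $\mathbf r$ is the midpoint of $\mathbf r',\mathbf r''\in K$, the nonnegative numbers $(M[\mathbf r']\mathbf x,\mathbf x)$ and $(M[\mathbf r'']\mathbf x,\mathbf x)$ have sum zero. Thus $M[\mathbf r']\mathbf x=M[\mathbf r'']\mathbf x=0$, and $\mathbf r'=\mathbf r''$. The theorem is proved.

The following remark motivates our process. In the absence of bounds, the optimum satisfies two conditions: $M[\mathbf r]\mathbf x=0$, and $\mathbf r-\mathbf r^*$ is directed along the normal $(x_1^2,\dots,x_m^2)$ to $S$. In [1] the first condition holds identically and the second is reached in the limit. We exchange their roles. The bounds then enter through a simple truncation, and we put

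$$\varphi_j(t)=\min(u_j^*+t^2,\ u_j^{**}),\qquad \boldsymbol\rho[\mathbf x]=\big(\varphi_1(x_1),\dots,\varphi_m(x_m)\big)\in\Pi,$$

$$\mathbf g(\mathbf x)=M[\boldsymbol\rho[\mathbf x]]\,\mathbf x,\qquad\text{that is,}\qquad g_j(\mathbf x)=x_j\varphi_j(x_j)-(C\mathbf x)_j .$$

We shall solve $\mathbf g(\mathbf x)=0$ by the classical method of monotone iteration from an upper solution [5, 6].†

† Without upper bounds this is a cubic equation of the kind treated in [7, 8] by monotone Newton-type methods, which use convexity of the nonlinearity; truncation destroys that convexity. The use of $\mathbf x\mathbf x^{\mathsf T}$ as a Lagrange multiplier is a rank-one factorization in the sense of [9]. For the exactness of low-rank formulations under sign conditions like ours, see [10, 11]. The related problem with a linear cost is reduced to matrix balancing in [12, 13].

**4.** Suppose that we have a point $\mathbf w\in\Pi$ with $M[\mathbf w]$ positive definite. We show in No. 5 that either such a point can be found or the problem is trivial.

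Let $\mathbf x_0$ solve $M[\mathbf w]\mathbf x_0=\mathbf h$, where $h_j=w_j(1+w_j)$. The solution is unique, so $\mathbf x_0=|\mathbf x_0|>0$ by b). From $w_jx_{0j}\ge h_j$ we get $x_{0j}\ge1+w_j$. Hence $\boldsymbol\rho[\mathbf x_0]\ge\mathbf w$ and $\mathbf g(\mathbf x_0)\ge\mathbf h>0$.

With $\gamma=1/\big(3\max_j\varphi_j(x_{0j})\big)$, the whole process is

$$\mathbf x_{s+1}=\mathbf x_s-\gamma\,\mathbf g(\mathbf x_s),\qquad \mathbf r_s=\boldsymbol\rho[\mathbf x_s],\qquad \Delta_s=2(\mathbf g(\mathbf x_s),\mathbf x_s).\tag{2}$$

Each step takes $O(m^2)$ operations. We prove (1) in three stages.

1°. *The process converges.* Write $T\mathbf x=\mathbf x-\gamma\mathbf g(\mathbf x)$. The function $t\varphi_j(t)$ is continuous and piecewise smooth, with derivative $u_j^*+3t^2$ or $u_j^{**}$. On $[0,x_{0j}]$ this derivative is at most $3\varphi_j(t)\le1/\gamma$, so $t-\gamma t\varphi_j(t)$ is nondecreasing there. Consequently

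$$T\mathbf x-T\mathbf y\ge\gamma C(\mathbf x-\mathbf y)\qquad(0\le\mathbf y\le\mathbf x\le\mathbf x_0).\tag{3}$$

Since $T0=0$ and $T\mathbf x_0\le\mathbf x_0$, induction gives $0<\mathbf x_{s+1}\le\mathbf x_s$. Thus $\mathbf g(\mathbf x_s)\ge0$, and $\mathbf r_s\in K\cap\Pi$ by a).

The limit $\mathbf z=\lim\mathbf x_s\ge0$ satisfies $\mathbf g(\mathbf z)=0$ and $\boldsymbol\rho[\mathbf z]\in K\cap\Pi$. It is not zero, because $\boldsymbol\rho[0]=\mathbf r^*\notin K$. Hence $\mathbf z=T\mathbf z\ge\gamma C\mathbf z>0$.

2°. *The limit is optimal, and $\Delta_s$ bounds the error.* Let $\mathbf r=\boldsymbol\rho[\mathbf x]$ and $\mathbf v\in K\cap\Pi$. For each $j$, either $u_j-u_j^*=x_j^2$, or else $u_j-u_j^*<x_j^2$ and $u_j=u_j^{**}\ge v_j$. In both cases $(u_j-u_j^*)(u_j-v_j)\le x_j^2(u_j-v_j)$. Summing over $j$, we find

$$(\mathbf r-\mathbf r^*,\mathbf r-\mathbf v)\le(M[\mathbf r]\mathbf x,\mathbf x)-(M[\mathbf v]\mathbf x,\mathbf x)\le(\mathbf g(\mathbf x),\mathbf x).$$

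Doubling and rewriting the left side gives a form of weak duality:

$$\|\mathbf r-\mathbf v\|^2+F(\mathbf r)-F(\mathbf v)\le2(\mathbf g(\mathbf x),\mathbf x).\tag{4}$$

For $\mathbf x=\mathbf z$ the right side vanishes. So $\mathbf r_\infty=\boldsymbol\rho[\mathbf z]$ is the unique minimum point, and

$$\|\mathbf v-\mathbf r_\infty\|^2\le F(\mathbf v)-F(\mathbf r_\infty)\qquad(\mathbf v\in K\cap\Pi).\tag{5}$$

This contains the first inequality in (1). The second follows from (4) with $\mathbf x=\mathbf x_s$ and $\mathbf v=\mathbf r_\infty$.

3°. *The rate is exponential.* We cannot have $\boldsymbol\rho[\mathbf z]\ge\mathbf w$, for then $0=(\mathbf g(\mathbf z),\mathbf z)\ge(M[\mathbf w]\mathbf z,\mathbf z)>0$. So $\varphi_i(z_i)<w_i\le u_i^{**}$ for some $i$, and $\varphi_i(t)=u_i^*+t^2$ near $z_i$.

Put $\mathbf e_s=\mathbf x_s-\mathbf z\ge0$. Since $C$ is symmetric and $(C\mathbf z)_j=z_j\varphi_j(z_j)$, for all large $s$ we have

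$$(\mathbf g(\mathbf x_s),\mathbf z)=\sum_jx_{sj}z_j\big(\varphi_j(x_{sj})-\varphi_j(z_j)\big)\ge z_i^2(x_{si}^2-z_i^2)\ge2z_i^3e_{si}.$$

Here all terms of the sum are nonnegative, and only the $i$-th has been kept.

This one coordinate controls the whole error. By (3), $\mathbf e_s\ge\gamma C\mathbf e_{s-1}\ge\gamma C\mathbf e_s$ for $s\ge1$. Hence $e_{si}\ge\gamma\kappa(\mathbf e_s,\mathbf z)$, where $\kappa=\min_k c_{ik}/z_k>0$. For all large $s$, therefore,

$$(\mathbf e_{s+1},\mathbf z)=(\mathbf e_s,\mathbf z)-\gamma(\mathbf g(\mathbf x_s),\mathbf z)\le(1-2\gamma^2\kappa z_i^3)\,(\mathbf e_s,\mathbf z).$$

As $\mathbf z>0$, it follows that $\mathbf e_s=O(q^s)$ for some $q\in(0,1)$. Finally, $0\le\gamma\mathbf g(\mathbf x_s)=\mathbf e_s-\mathbf e_{s+1}\le\mathbf e_s$, so that $\Delta_s\le2\gamma^{-1}(\mathbf e_s,\mathbf x_0)=O(q^s)$. This proves (1).

**5.** It remains to decide whether detuning is possible and to find $\mathbf w$. Let $J$ be the set of indices with $u_j^{**}<\infty$, and let $M_J=(\delta_{jk}u_k^{**}-c_{jk})_{j,k\in J}$. An empty matrix counts as positive definite.

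**Theorem 3.** *If $M_J$ is positive definite, then so is $M[\mathbf w]$ for some $\mathbf w\in\Pi$. Otherwise $K\cap\Pi$ is empty, unless $\mathbf r^{**}$ is finite and lies on $S$, in which case $K\cap\Pi=\{\mathbf r^{**}\}$.*

In the first case take $w_j=u_j^{**}$ for $j\in J$ and $w_j=u_j^*+N$ for $j\notin J$. The Schur complement of $M_J$ in $M[\mathbf w]$ is $NI$ plus a fixed matrix, so $M[\mathbf w]$ is positive definite for large $N$.

In the second case choose $\mathbf y\ne0$, vanishing outside $J$, with $(M_J\mathbf y,\mathbf y)\le0$. Any $\mathbf r\in K\cap\Pi$ satisfies

$$0\le(M[\mathbf r]\mathbf y,\mathbf y)=(M_J\mathbf y,\mathbf y)-\sum_{j\in J}(u_j^{**}-u_j)y_j^2\le0 .$$

Thus $M[\mathbf r]\mathbf y=0$ and $\mathbf r\in S$. By b), no coordinate of $\mathbf y$ vanishes. Hence $J$ contains every index, and the vanishing of the sum gives $\mathbf r=\mathbf r^{**}$. The theorem is proved.

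When $p\ge1$ stiffnesses are unrestricted and the rest are fixed, this is the criterion of Theorem 4 of [1]. All the alternatives are distinguished by the signs of principal minors, and a suitable $N$ is found by trying $1,2,4,\dots$. If $K\cap\Pi=\{\mathbf r^{**}\}$, we take $\mathbf r_s=\mathbf r^{**}$ and $\Delta_s=0$.

**6.** Each point $\mathbf r_s$ in (2) already detunes the system and respects the bounds. If points of $S$ are wanted, we borrow the device used in [1] to find an initial approximation.

Starting at $\mathbf r_s$, lower the coordinates one after another to their values in $\mathbf r^*$. Stop at the first point $\mathbf r_s'$ where $\det M=0$, which may be $\mathbf r_s$ itself. The least eigenvalue of $M$ is nonnegative at the start of this path and negative at its end, so $\mathbf r_s'$ exists and lies on $S\cap\Pi$. The determinant is affine along each edge. It therefore suffices to compute at most $m+1$ determinants and solve one linear equation, which takes $O(m^4)$ operations.

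Since $F(\mathbf r_s')\le F(\mathbf r_s)$, inequality (5) shows that (1) holds with $\mathbf r_s'$ in place of $\mathbf r_s$. This completes the proof of Theorem 1.

## REFERENCES CITED

1. I. M. Glazman, V. N. Mitin, Dokl. Akad. Nauk SSSR, **169**, No. 5, 1026 (1966).
2. I. M. Glazman, Dokl. Akad. Nauk SSSR, **154**, No. 5, 1011 (1964).
3. I. M. Glazman, Dokl. Akad. Nauk SSSR, **161**, No. 4 (1965).
4. Yu. I. Lyubich, Zh. Vychisl. Mat. Mat. Fiz., **6**, No. 2, 356 (1966).
5. L. V. Kantorovich, Acta Math., **71**, 63 (1939).
6. J. M. Ortega, W. C. Rheinboldt, SIAM J. Numer. Anal., **4**, 171 (1967).
7. Y. S. Choi, I. Koltracht, P. J. McKenna, N. Savytska, Linear Algebra Appl., **357**, 217 (2002).
8. P. Guo, arXiv:2201.02962.
9. S. Burer, R. D. C. Monteiro, Math. Program., **95**, 329 (2003).
10. S. Kim, M. Kojima, Comput. Optim. Appl., **26**, 143 (2003).
11. Z. Liu, B. Ma, J. Zhang, arXiv:2612.40367.
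12. Q. Ma, Y.-Y. Liu, A. Olshevsky, arXiv:2010.12923.
13. R. Ofir, F. Bullo, M. Margaliot, arXiv:2203.10392.
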